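\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Gu}{\mathtt{Gu}}
\newcommand{\gu}{\mathtt{gu}}
\newcommand{\Acc}{\mathtt{Acc}}

\title{The Preference Domains that Guarantee\\ Stable Delegations in Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may vote, abstain, or hand her vote to another voter, who may hand it on in turn. When voters care about who finally represents them, there may be no equilibrium. We determine exactly which sets of strict rankings of the voters guarantee one, in the model where anyone may delegate to anyone and attitudes to abstention are unrestricted. A set of rankings has this property if and only if it contains neither a Condorcet cycle $abc$, $bca$, $cab$ nor the configuration $abcd$, $dcba$, $bdac$, $cadb$. An equilibrium can then be computed in polynomial time. The condition holds for all single-crossing, group-separable and peak-pit domains. If voting may also be costly, the guarantee holds exactly on Arrow's single-peaked domains. On these domains, best responses taken in random order reach an equilibrium with probability one.
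\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets each member of an electorate choose between voting and naming a delegate. Delegations are transitive, so a vote travels until it meets someone who casts it, called a \emph{guru}. A voter who dislikes her guru will change her choice, and this changes the guru of everyone who relied on her. The process may have no stable state, and deciding whether it has one is NP-complete~\cite{EGP19}.

Escoffier, Gilbert and Pass-Lanneau~\cite{EGP18} proposed to restore stability by restricting preferences. They proved that an equilibrium exists for single-peaked, symmetrical and distance-based profiles, and they suggested looking for other such structures. For majority voting, the corresponding search has a complete answer: a set of rankings guarantees an acyclic majority relation if and only if it contains no Condorcet cycle on three alternatives~\cite{Sen66,PS24}.

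In this work, we give the complete answer for delegations, in the model of~\cite{EGP18}, where every delegation is allowed and any voter may prefer to abstain. Equilibria are kernels of a digraph, and minimal digraphs without a kernel can be arbitrarily large. Nevertheless, a set of rankings can fail to guarantee an equilibrium for only two reasons. One is the Condorcet cycle. The other is a single configuration on four voters. When both are absent, we compute an equilibrium in polynomial time. We then settle the same question when voters may find voting costly, and we study the convergence of best responses.

\section{Related Work}

Delegation games were studied by Bloembergen et al.~\cite{BGL19}, with utilities based on accuracy and on the effort of voting. Escoffier et al.~\cite{EGP19} allowed arbitrary preferences over gurus and characterized the \emph{networks} that guarantee an equilibrium: among connected networks, these are the trees. The closest work to ours is their study of restricted preferences on the complete network~\cite{EGP18}, which gives sufficient conditions for existence. Later papers consider approximate equilibria~\cite{NSV21}, voters who value power~\cite{ZG21}, and uncertain participation~\cite{BCG26}. We know of no earlier characterization of the preference domains that guarantee an equilibrium.

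Kernels are known to exist in digraphs without odd directed cycles~\cite{Ric53}, in digraphs where every directed cycle has an arc whose reverse is also present~\cite{Duc80}, and in clique-acyclic orientations of perfect graphs~\cite{BG96}. The single-peaked case of~\cite{EGP18} rests on a theorem of Prisner~\cite{Pri94}, which Francis et al.~\cite{FHJ21} extended to reflexive interval digraphs. None of these classes contains all the digraphs of our main theorem. Our digraphs can have any underlying graph, and they can contain odd cycles and cycles of one-way arcs.

Sets of rankings without a Condorcet cycle are called \emph{Condorcet domains}; see~\cite{PS24} for a survey. Our second obstruction is a maximal Condorcet domain that goes back to Raynaud (see~\cite{DK13,KS23}). Li~\cite{Li25} proved that maximal peak-pit domains are connected by swaps of adjacent alternatives. Our main tool, Proposition~\ref{pro:exchange}, has a similar flavor, but it swaps adjacent blocks and applies to a larger class. Two ideas in its proof are borrowed. We choose a minimal side of a pairwise comparison, as one does in the median graphs associated with Condorcet domains~\cite{PS19}, and we group pairs by Gallai's forcing relation~\cite{Gal67}.

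\section{Notations, Settings and Overview of the Results}

\subsection{Delegation Functions and Kernels}

We use the model of~\cite{EGP18}. Let $\N=\{1,\dots,n\}$ be the set of voters. A \emph{delegation function} is a map $d:\N\to\N\cup\{0\}$. Voter $i$ votes if $d(i)=i$, abstains if $d(i)=0$, and otherwise delegates to $d(i)$. The gurus form the set $\Gu(d)=\{i\mid d(i)=i\}$. The outcome $\gu(i,d)$ of voter $i$ is the guru reached by iterating $d$ from $i$, or $0$ if no guru is reached.

A \emph{profile} $P$ gives each voter $i$ a linear order $\succ_i$ on $\N\cup\{0\}$. The function $d$ is an \emph{equilibrium} if, for every $i$, the outcome $\gu(i,d)$ is the best element of $\Gu(d)\cup\{0,i\}$ for $\succ_i$.

Voter $i$ is an \emph{abstainer} if $0\succ_i i$. A non-abstainer $i$ \emph{accepts} the voters of $\Acc(i)=\{j\in\N\mid j\succ_i i\}$. The \emph{acceptability digraph} has the non-abstainers as vertices, and an arc $(i,j)$ whenever $i$ accepts $j$. A set $K$ of vertices is \emph{independent} if no member of $K$ accepts another one. It is a \emph{kernel} if, in addition, every vertex outside $K$ accepts a member of $K$.

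\begin{theorem}[{\cite[Proposition 1]{EGP19}}]\label{th:kernel}
A set $K\subseteq\N$ is the set of gurus of an equilibrium if and only if it is a kernel of the acceptability digraph.
\end{theorem}

Given a kernel $K$, one obtains an equilibrium by letting the members of $K$ vote and sending every other voter directly to her best element of $K\cup\{0\}$.

\subsection{Preference Domains}

A \emph{ranking} is a linear order on the voters, written as a word from best to worst. A \emph{domain} $\D$ is a nonempty set of rankings.

\begin{definition}
A profile is \emph{drawn from $\D$} if, for every voter $i$, deleting $0$ from $\succ_i$ leaves a ranking of $\D$. It is \emph{drawn from $\D$ with costs} if, for every $i$, deleting $0$ leaves an order obtained from a ranking of $\D$ by moving $i$ down zero or more places.
\end{definition}

In the first case, a voter judges herself as she judges any other representative. In the second case, she may also accept worse representatives to save the effort of voting. The position of $0$ is free in both cases, so any set of voters may be the set of non-abstainers. This freedom is used in the ``only if'' parts of our characterizations.

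\subsection{Problems Investigated}

Our main question is which domains $\D$ guarantee an equilibrium for every profile drawn from $\D$, without or with costs. We also consider two problems from~\cite{EGP18}. Problem \textbf{MEMB} asks whether a given voter is a guru in some equilibrium. Problem \textbf{MINABST} asks for an equilibrium with as few outcomes equal to $0$ as possible.

A \emph{Best Response Dynamics} (BRD) starts from any delegation function and gives a token to one voter at each step. Every voter receives it infinitely often. If the holder can improve her outcome, she switches to her best attainable outcome; otherwise she does nothing. We use the convention that she switches by pointing directly at that outcome. The BRD \emph{converges} if it is eventually constant. In the \emph{random BRD}, the holders are chosen independently and uniformly. The following facts are immediate from the definitions.

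\begin{obs}\label{obs:brd}
After holding the token, an abstainer is not a guru, and a non-abstainer is a guru if and only if she accepts none of the other gurus. The step does not change which other voters are gurus. In particular, a set of gurus that is a kernel never changes. Once the set of gurus has stopped changing, each voter switches at most once more.
\end{obs}

\subsection{Summary of the Results}

Section~\ref{sec:rfc} treats profiles without costs, for which the relevant class is that of \emph{Raynaud-Free Condorcet} (RFC) domains. Section~\ref{sec:asp} treats profiles with costs, for which it is that of \emph{Arrow's Single-Peaked} (ASP) domains. Table~\ref{tab:results} lists the characterizations. In its first and third rows, an equilibrium is computable in polynomial time. The proofs of Proposition~\ref{pro:exchange} and Lemma~\ref{lem:path} are given in the appendices.

\begin{table}[h]
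\centering
\begin{tabular}{|l|l|l|l|}
\hline
Profiles & Guarantee & Holds if and only if & Reference\\
\hline
Without costs & An equilibrium exists & $\D$ is RFC & Theorem~\ref{th:main}\\
Without costs & Every BRD converges & $\D$ has no wheel & Proposition~\ref{pro:wheel}\\
With costs & An equilibrium exists & $\D$ is ASP & Theorem~\ref{th:costs}\\
With costs & The random BRD converges a.s. & $\D$ is ASP & Theorem~\ref{th:costs}\\
\hline
\end{tabular}
\caption{Guarantees that hold for all profiles drawn from a domain $\D$.}\label{tab:results}
\end{table}

\section{Raynaud-Free Condorcet Domains}\label{sec:rfc}

\subsection{Definition}

A domain \emph{contains} a list of words on distinct voters if each word is the restriction of some ranking of the domain.

\begin{definition}
A domain is \emph{RFC} if, for all choices of distinct voters, it contains neither of the following:
\[
\begin{array}{ll}
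\text{a \emph{Condorcet cycle}:} & abc,\quad bca,\quad cab;\\
\text{a \emph{Raynaud configuration}:} & abcd,\quad dcba,\quad bdac,\quad cadb.
\end{array}
\]
\end{definition}

Whether the rankings of a given profile form an RFC domain can be tested in polynomial time, by inspecting all triples and quadruples. The class includes the two main families of Condorcet domains.
\begin{itemize}
\item A domain is \emph{peak-pit} if every triple has a member that is never first in it, or a member that is never last in it. Single-peaked, single-dipped and single-crossing domains are peak-pit~\cite{PS24}. In both configurations, each of $a,b,c$ is first among these three in some word and last in another. Hence peak-pit domains are RFC.
\item A domain is \emph{group-separable} if every set of at least two voters has a partition into two nonempty parts such that each ranking puts one part entirely above the other. Neither configuration has such a partition. Hence these domains are RFC too.
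\end{itemize}
The Raynaud configuration contains no Condorcet cycle, so the second exclusion does not follow from the first.

\subsection{Existence of Equilibria}

\begin{theorem}\label{th:main}
Every profile drawn from a domain $\D$ admits an equilibrium if and only if $\D$ is RFC. In that case, an equilibrium can be computed from the profile in time polynomial in $n$.
\end{theorem}

The proof makes the electorate unanimous step by step, and then recovers a kernel while undoing the steps. Each step is supplied by the following proposition, which is the heart of the argument.

\begin{pro}\label{pro:exchange}
Let $\D$ be an RFC domain on a finite set $S$, with $|\D|\geq2$. There are pairwise disjoint sets $U,X,Y\subseteq S$, with $X$ and $Y$ nonempty, and a nonempty set $H\subseteq\D$, such that:
\begin{enumerate}
\item[(a)] every ranking in $H$ lists first the members of $U$, then those of $X$, then those of $Y$, and then the rest;
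\item[(b)] every ranking outside $H$ puts all of $Y$ above all of $X$.
\end{enumerate}
These sets can be found in time polynomial in $|S|$ and $|\D|$.
\end{pro}

The rankings in $H$ may disagree inside each of the four parts. What matters is that $X$ and $Y$ are adjacent, and that the set $U$ above them is the same throughout $H$. We call a pair of voters \emph{contested} if two rankings of the domain order it differently.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Necessity.} Suppose that $\D$ contains one of the two configurations. Let the voters of the configuration be the only non-abstainers.

For a Condorcet cycle, give $b,c,a$ rankings that restrict to $abc$, $bca$, $cab$ respectively. The acceptability digraph is a directed triangle, which has no kernel.

For a Raynaud configuration, give $c,b,a,d$ rankings that restrict to $abcd$, $dcba$, $bdac$, $cadb$ respectively. Each of the four voters then rejects exactly one other: $c$ rejects $d$, $d$ rejects $b$, $b$ rejects $a$, and $a$ rejects $c$. No two reject each other, so a kernel would be a single voter accepted by the other three. There is no such voter.

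\medskip
\emph{Sufficiency.} Call an \emph{instance} a nonempty set $S$ of voters, each holding a ranking of $S$, such that the rankings held form an RFC domain. A voter accepts those she ranks above herself. Restricting the voters and the rankings to a nonempty subset gives an instance again. By Theorem~\ref{th:kernel}, it suffices to find a kernel in every instance. (If all voters are abstainers, the empty set is a kernel.)

We use induction on $|S|$ plus the number of contested pairs. If no pair is contested, the common first choice is a kernel. Otherwise, apply Proposition~\ref{pro:exchange} to the rankings held, and let $V$ be the set of voters whose ranking is in $H$.

\medskip
\emph{Case 1: there are voters $x\in X\cap V$ and $y\in Y\cap V$.} By (a),
\[
\Acc(x)\cup\{x\}\subseteq U\cup X\subseteq\Acc(y).
\]
By induction, the restriction to $S\setminus\{y\}$ has a kernel $K$. This kernel meets $\Acc(x)\cup\{x\}$, so $y$ accepts one of its members. Thus $K$ is a kernel of the whole instance.

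\medskip
\emph{Case 2: $X\cap V=\emptyset$ or $Y\cap V=\emptyset$.} In the ranking of every voter of $V$, exchange the adjacent parts $X$ and $Y$, keeping their internal orders. Now everyone puts $Y$ above $X$, and no other comparison has changed. In both forbidden configurations every pair is contested. So a configuration in the new rankings could not meet both $X$ and $Y$, and it would have been present already. We therefore have a new instance with fewer contested pairs. By induction, it has a kernel $K$.

The exchange adds the arcs from $X\cap V$ to $Y$, removes the arcs from $Y\cap V$ to $X$, and affects no other arc. In the new instance, every member of $X$ accepts every member of $Y$. Hence $K$ does not meet both $X$ and $Y$, and so $K$ is also independent in the original instance.

From now on, acceptance refers to the original instance. Let $W$ be the set of voters outside $K$ who accept no member of $K$. If $W=\emptyset$, then $K$ is a kernel. Otherwise, each member of $W$ relied on an added arc. Thus $W\subseteq X\cap V$, and $K$ contains some $y\in Y$. It follows that $K\cap X=\emptyset$ and, by the assumption of Case 2, that $Y\cap V=\emptyset$.

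We claim that no $k\in K$ accepts any $w\in W$. By independence, $k=y$ or $k\succ_k y$.
\begin{itemize}
\item If $k\notin V$, then $y\succ_k w$ by (b), so $k\succ_k w$.
\item If $k\in V$, then $k\notin X\cup Y$. As $k\succ_k y$, property (a) gives $k\in U$, so again $k\succ_k w$.
\end{itemize}
The restriction to $W$ has a kernel $K_W$ by induction, since $y\notin W$. There is no arc between $K$ and $W$ in either direction, so $K\cup K_W$ is independent. Every other voter accepts a member of $K_W$ if she is in $W$, and a member of $K$ otherwise. Hence $K\cup K_W$ is a kernel.

\medskip
\emph{Running time.} Call a \emph{run} a sequence of deletions (Case 1) and exchanges (Case 2) down to a unanimous instance, followed by their undoing. A run has at most $n+\binom n2$ steps. Each step takes polynomial time, apart from the new run that it may start on a set $W$. Every run selects one voter in its final unanimous instance. Selected voters are never discarded, and the union $K\cup K_W$ is always disjoint. So distinct runs contribute distinct members of the output, and there are at most $n$ runs.
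\end{proof}

\begin{example}
Let the non-abstainers $1,2,3,4$ hold the rankings $3214$, $1234$, $2341$, $1342$ respectively. This domain is RFC, but it is neither peak-pit nor group-separable. Proposition~\ref{pro:exchange} holds with $H=\{1342\}$, $U=\{1,3\}$, $X=\{4\}$ and $Y=\{2\}$, and we are in Case 2. After the exchange, voter $4$ holds $1324$, and $\{2\}$ is a kernel. Undoing the exchange gives $W=\{4\}$ and the kernel $\{2,4\}$.
\end{example}

\subsection{Equilibria and Optimization}

Although one equilibrium is easy to find, choosing among equilibria is hard.

\begin{theorem}\label{th:hard}
For profiles drawn from RFC domains, \textbf{MEMB} is NP-complete and \textbf{MINABST} is NP-hard.
\end{theorem}

\begin{proof}
\textbf{MEMB} is in NP by Theorem~\ref{th:kernel}. Given a 3-SAT formula with variables $x_1,\dots,x_m$ and clauses $c_1,\dots,c_p$, create the list of non-abstainers
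\[
x'_1,\ x_1,\ \dots,\ x'_m,\ x_m,\quad \bar x_1,\dots,\bar x_m,\quad c_1,\dots,c_p,\quad q.
\]
Voters $x_j$ and $x'_j$ accept each other, $\bar x_j$ accepts $x_j$, each clause voter accepts her literals, and $q$ accepts all clause voters. There are no other acceptances. Each voter ranks first those she accepts, in list order, then herself, and then the others in reverse list order.

We check that these rankings form an RFC domain. Let $T$ be a set of three or four voters, and let $e$ be its earliest member in the list. Unless $e=x'_j$ and $x_j\in T$ for some $j$, every ranking puts $e$ first or last in $T$. In the exceptional case, all voters other than $x_j$ and $x'_j$ put $e$ last in $T$, and these two agree on who is last. In both forbidden configurations, however, each member takes an interior position in some word, and at least three different members occur last. So $T$ carries neither configuration.

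A kernel contains exactly one of $x_j,x'_j$ for each $j$, and every such choice extends to a unique kernel. That kernel contains $\bar x_j$ exactly when it omits $x_j$, so it defines a truth assignment. It contains a clause voter exactly when the clause is false. Thus some kernel contains $q$ if and only if the formula is satisfiable.

For \textbf{MINABST}, delete $q$ and let each clause voter put $0$ just above herself. Some equilibrium has no abstention if and only if the formula is satisfiable.
\end{proof}

Without the primed voters, the same rankings realize any acyclic digraph, listed so that all arcs point to earlier vertices. So RFC domains put no constraint on the underlying graph of the acceptability digraph.

\subsection{Convergence of Dynamics}

Convergence under every schedule is more demanding than existence. By analogy with the dispute wheels of routing~\cite{GSW02}, call a \emph{wheel} of $\D$ a cyclic sequence $a_1,\dots,a_k$ of $k\geq3$ distinct voters such that $\D$ contains the word $a_{t+1}a_ta_{t-1}$ for every $t$ (indices modulo $k$).

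\begin{pro}\label{pro:wheel}
Every BRD converges on every profile drawn from $\D$ if and only if $\D$ has no wheel.
\end{pro}

\begin{proof}
Given a wheel, give each $a_t$ a ranking that contains $a_{t+1}a_ta_{t-1}$, and let these voters be the only non-abstainers. If $a_t$ is the only guru, give the token to $a_{t+1}$, who votes, and then to $a_t$, who delegates. Now $a_{t+1}$ is the only guru. Repeating this, with turns for the abstainers in between, gives a BRD that does not converge.

For the converse, we follow the argument of~\cite{EGP18} for distance-based profiles. Call an arc \emph{one-way} if its reverse is absent. A directed cycle of one-way arcs is a wheel. So we can number the non-abstainers so that every one-way arc points to a smaller number. Suppose that, from some time on, no abstainer is a guru and no voter smaller than $i$ starts or stops voting. If $i$ later starts voting, then nobody she accepts is a guru at that moment. The smaller voters she accepts never become gurus. The larger ones accept her in return, so they cannot start while she votes. Hence $i$ votes forever. By induction on $i$, the set of gurus is eventually constant, and Observation~\ref{obs:brd} concludes.
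\end{proof}

For instance, the RFC domain $\{2134,3421\}$ has the wheel $1,2,4,3$. This is the domain of the non-converging single-peaked example of~\cite{EGP18}.

\section{Costly Voting and Arrow's Single-Peaked Domains}\label{sec:asp}

\subsection{Definition}

A domain is \emph{ASP} if every triple of voters has a member that no ranking puts last in that triple. These domains are peak-pit. They include the rankings that are single-peaked on a common axis, but in general they need not have an axis~\cite{PS24}.

The single-peaked profiles of~\cite{EGP18} are drawn with costs from an ASP domain. Indeed, in those profiles each voter prefers nearer voters on each side of herself, while her own position in her order is free. Moving her to the top gives a ranking that is single-peaked on the axis.

\subsection{Existence of Equilibria and Convergence of Dynamics}

\begin{theorem}\label{th:costs}
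For a domain $\D$, the following are equivalent:
\begin{enumerate}
\item[(i)] every profile drawn from $\D$ with costs admits an equilibrium;
\item[(ii)] $\D$ is ASP;
\item[(iii)] for every profile drawn from $\D$ with costs and every starting delegation function, the random BRD reaches an equilibrium with probability one.
\end{enumerate}
When they hold, an equilibrium can be computed from the profile in polynomial time.
\end{theorem}

As in the work of Roth and Vande Vate on matchings~\cite{RV90}, the point is to find one path to stability from each state. To \emph{update} a non-abstainer $i$ in a set $G$ of non-abstainers is to put $i$ in $G$ if she accepts no member of $G$, and to leave her out otherwise.

\begin{lemma}\label{lem:path}
Let a profile be drawn with costs from an ASP domain. From every set $G$ of non-abstainers, some finite sequence of updates leads to a kernel. For $G=\emptyset$, such a sequence can be computed in polynomial time.
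\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:costs}]
Clearly (iii) implies (i).

Suppose that (ii) fails on the triple $a,b,c$, and let these be the only non-abstainers. Give $a$ a ranking in which $c$ is last among the three. If it puts $a$ above $b$, move $a$ down to just below $b$. Then $a$ accepts $b$ and rejects $c$. In the same way, let $b$ accept $c$ but not $a$, and let $c$ accept $a$ but not $b$. The acceptability digraph is a directed triangle, so (i) fails.

Now assume (ii). From any delegation function, first give the token to all abstainers. By Lemma~\ref{lem:path} and Observation~\ref{obs:brd}, a further sequence of turns makes the set of gurus a kernel. At most $n$ more switches then give an equilibrium. So the random BRD is a finite Markov chain in which the equilibria are absorbing and every state can reach one of them. This proves (iii). The algorithm is given by the case $G=\emptyset$ of the lemma.
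\end{proof}

In particular, on the single-peaked profiles of~\cite{EGP18}, the schedules that prevent convergence have probability zero.

\section{Conclusion and Future Work}

On the complete network, with unrestricted abstention, we have characterized the domains that guarantee stable delegations. Without voting costs, the condition is the one for acyclic majorities together with the exclusion of Raynaud's configuration. With costs, it is Arrow's single-peakedness, which also characterizes almost sure convergence of random best responses.

Some questions remain open. We do not know whether the random BRD converges almost surely on all profiles drawn without costs from RFC domains, and we give no polynomial bound on its expected duration on ASP domains. It would also be interesting to find the pairs of a domain and a network that guarantee an equilibrium. Theorem~\ref{th:main} and the result of~\cite{EGP19} on trees are the two extreme cases of this question.

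\appendix

\section{Appendix of Section~\ref{sec:rfc}}

\subsection{Two Lemmas on Splits}

Let $\D$ be an RFC domain on $S$. For distinct $a,b\in S$, let $\D_{ab}$ be the set of rankings that put $a$ above $b$. The \emph{split} of the pair $\{a,b\}$ is the unordered partition
\[
\sigma(a,b)=\{\D_{ab},\D_{ba}\}.
\]
Two splits \emph{cross} if each side of one meets each side of the other. Crossing splits are distinct and come from contested pairs.

\begin{lemma}\label{lem:triangle}
If $\sigma(a,b)$ and $\sigma(a,c)$ cross, then $\sigma(b,c)$ is equal to one of them.
\end{lemma}

\begin{proof}
On $\{a,b,c\}$, the domain contains $bac$, $cab$, a word that starts with $a$, and a word that ends with $a$. By the symmetry between $b$ and $c$, assume that it contains $abc$. Then it does not contain $bca$, which would form a Condorcet cycle with $abc$ and $cab$. So it contains $cba$. Then it does not contain $acb$, which would form a Condorcet cycle with $cba$ and $bac$. Thus $c$ is never between $a$ and $b$, and $\sigma(b,c)=\sigma(a,c)$.
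\end{proof}

An element $z\notin\{s,t\}$ \emph{jumps over} the pair $\{s,t\}$ if $\sigma(z,s)=\sigma(z,t)$ and this split crosses $\sigma(s,t)$. A contested pair is \emph{outer} if no element jumps over it.

Two distinct contested pairs $\{s,t\}$ and $\{s,t'\}$ are \emph{linked} if
\[
\sigma(s,t)=\sigma(s,t')\neq\sigma(t,t').
\]
The equivalence relation generated by links divides the contested pairs into \emph{classes}. All pairs of a class have the same split. The \emph{span} of a contested pair is the union of the pairs in its class.

The next lemma is the only place in the proof of Proposition~\ref{pro:exchange} where we exclude the Raynaud configuration.

\begin{lemma}\label{lem:jump}
Suppose that $z$ jumps over $\{s,t\}$. Then $z$ jumps over every pair in the class of $\{s,t\}$. Moreover, the spans of $\{z,s\}$ and $\{z,t\}$ strictly contain the span of $\{s,t\}$.
\end{lemma}

\begin{proof}
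Put $\alpha=\sigma(s,t)$ and $\beta=\sigma(z,s)=\sigma(z,t)$. Consider a pair linked to $\{s,t\}$, say $\{s,t'\}$. We have $t'\neq z$, because $\alpha\neq\beta$. Lemma~\ref{lem:triangle}, applied to $\sigma(s,z)$ and $\sigma(s,t')$, gives $\sigma(z,t')\in\{\alpha,\beta\}$.

Suppose that $\sigma(z,t')=\alpha$. Lemma~\ref{lem:triangle}, applied to $\sigma(z,t)$ and $\sigma(z,t')$, gives $\sigma(t,t')\in\{\alpha,\beta\}$. By the definition of a link, $\sigma(t,t')=\beta$. So, on these four elements, the pairs with split $\alpha$ are the edges of the path $t,s,t',z$, and the other three pairs have split $\beta$.

Choose a ranking in each of the four intersections of a side of $\alpha$ with a side of $\beta$, and restrict them to these four elements. Changing both sides reverses all six comparisons. We thus obtain a word $abcd$, a word $\pi$, and their reverses, where $\pi$ disagrees with $abcd$ exactly on the three edges of a path. The words that disagree with $abcd$ on exactly three pairs are
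\[
adcb,\quad cbad,\qquad bcda,\quad dabc,\qquad bdac,\quad cadb.
\]
The three pairs form a triangle for the first two words, and a star for the next two. So $\pi$ and its reverse are $bdac$ and $cadb$. This is a Raynaud configuration, a contradiction.

Hence $\sigma(z,t')=\beta$, and $z$ jumps over $\{s,t'\}$. Repeating this along links proves the first statement. It also shows that $z$ is outside the span of $\{s,t\}$, and that $\sigma(z,u)=\beta$ for every $u$ in this span.

For every pair $\{u,v\}$ of the class, the pairs $\{z,u\}$ and $\{z,v\}$ are therefore linked. The pairs of a class form a connected graph on its span. So all pairs $\{z,u\}$, with $u$ in the span of $\{s,t\}$, lie in a single class. Their span contains both $z$ and the span of $\{s,t\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:exchange}}

\begin{proof}
Since $|\D|\geq2$, there is a contested pair. By Lemma~\ref{lem:jump}, a contested pair with a span of maximum size is outer. Among all ordered pairs $(x,y)$ such that $\{x,y\}$ is outer, choose one that minimizes $|\D_{xy}|$. Put
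\[
H=\D_{xy},\qquad \alpha=\sigma(x,y)=\{H,\D\setminus H\}.
\]
Let $\Gamma$ be the graph on $S$ whose edges are the pairs with a split that crosses $\alpha$. We call its connected components \emph{blocks}.

\medskip
\emph{Step 1: every pair on which two rankings of $H$ disagree lies within a block.}

Suppose not, and take a counterexample $\{s,t\}$ with a span of maximum size. Both sides of $\sigma(s,t)$ meet $H$, but $\sigma(s,t)$ does not cross $\alpha$. So one side, say $\D_{st}$, is a nonempty proper subset of $H$. By the choice of $(x,y)$, the pair $\{s,t\}$ is not outer. Let $z$ jump over it.

The split $\sigma(z,s)=\sigma(z,t)$ crosses $\sigma(s,t)$. Hence two rankings of $\D_{st}\subseteq H$ disagree on $\{z,s\}$ and on $\{z,t\}$. By Lemma~\ref{lem:jump}, these two pairs have larger spans than $\{s,t\}$, so they are not counterexamples. Thus $s$ and $t$ both lie in the block of $z$, a contradiction.

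\medskip
\emph{Step 2: the blocks can be numbered $B_1,\dots,B_m$ so that every ranking of $H$ lists them consecutively in this order. For $i<j$, either all or none of the pairs between $B_i$ and $B_j$ have split $\alpha$.}

Let $\{w,w'\}$ be an edge of $\Gamma$, and let $z$ be outside its block. By Step 1, all rankings of $H$ agree on $\{z,w\}$ and on $\{z,w'\}$. If one of them put $z$ between $w$ and $w'$, they would all agree on $\{w,w'\}$. This is impossible, since $\sigma(w,w')$ crosses $\alpha$. By connectivity, $z$ is above the whole block in all rankings of $H$, or below it in all of them. This gives the numbering.

Now suppose that $\sigma(z,w)=\alpha$. By Lemma~\ref{lem:triangle}, $\sigma(z,w')$ is $\alpha$ or $\sigma(w,w')$. In the second case, $\{z,w'\}$ would be an edge of $\Gamma$. So $\sigma(z,w')=\alpha$. Propagating this within $B_j$ and then within $B_i$ proves the second assertion.

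For $i<j$, call $(i,j)$ \emph{reversed} if the pairs between $B_i$ and $B_j$ have split $\alpha$. For $u\in B_i$ and $v\in B_j$, we always have $H\subseteq\D_{uv}$, with equality exactly when $(i,j)$ is reversed.

\medskip
\emph{Step 3: some $(i,j)$ is reversed.}

It suffices to show that $x$ and $y$ lie in different blocks. Suppose that $x=w_0,w_1,\dots,w_k=y$ is a path in $\Gamma$. Let $r<k$ be the largest index such that $\{w_r,y\}$ is in the class of $\{x,y\}$. Then $\sigma(w_r,y)=\alpha$, while $\beta=\sigma(w_r,w_{r+1})$ crosses $\alpha$. In particular, $w_{r+1}\neq y$. By Lemma~\ref{lem:triangle}, there are two possibilities.
\begin{itemize}
\item If $\sigma(w_{r+1},y)=\alpha$, then $\{w_{r+1},y\}$ is linked to $\{w_r,y\}$. This contradicts the choice of $r$.
\item If $\sigma(w_{r+1},y)=\beta$, then $w_{r+1}$ jumps over $\{w_r,y\}$. By Lemma~\ref{lem:jump}, it also jumps over $\{x,y\}$. This contradicts the fact that $\{x,y\}$ is outer.
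\end{itemize}

\emph{Step 4: some $(i,i+1)$ is reversed.}

Take a reversed $(i,j)$ that minimizes $j-i$, and suppose that $j>i+1$. Pick $u\in B_i$, $w\in B_{i+1}$ and $v\in B_j$. The rankings of $H$ contain $uwv$, and all other rankings put $v$ above $u$. Since $(i,i+1)$ is not reversed, some ranking outside $H$ puts $u$ above $w$, so it contains $vuw$. Since $(i+1,j)$ is not reversed, some ranking outside $H$ puts $w$ above $v$, so it contains $wvu$. The words $uwv$, $wvu$, $vuw$ form a Condorcet cycle, a contradiction.

\medskip
For a reversed $(i,i+1)$, put
\[
U=B_1\cup\dots\cup B_{i-1},\qquad X=B_i,\qquad Y=B_{i+1}.
\]
Step 2 gives (a), and (b) holds because $(i,i+1)$ is reversed. The splits, the outer pairs, the graph $\Gamma$ and its blocks can all be computed directly from their definitions in polynomial time.
\end{proof}

\section{Appendix of Section~\ref{sec:asp}}

\subsection{Proof of Lemma~\ref{lem:path}}

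\begin{proof}
We prove the statement for the subdigraph induced by any set $S$ of non-abstainers and for any $G\subseteq S$, by induction on $|S|$. The case $S=\emptyset$ is trivial.

For $i\in S$, put $I_i=(\Acc(i)\cup\{i\})\cap S$. Since $i$ has only been moved down, $I_i$ is an initial segment of some ranking of $\D$ restricted to $S$.

Fix a ranking of $\D$, and let $a$ be its last member of $S$. The sets $I_i$ that contain $a$ are nested; that is, $a$ is a nest point in the sense of~\cite{BK80}. Indeed, suppose that $a\in I_i\cap I_j$, $b\in I_i\setminus I_j$ and $c\in I_j\setminus I_i$. Within $\{a,b,c\}$, the ranking that gives $I_i$ puts $c$ last, the one that gives $I_j$ puts $b$ last, and the fixed one puts $a$ last. This is impossible in an ASP domain.

If another voter $u\in S$ accepts $a$, then $I_u$ and $I_a$ are nested. So one of the following cases holds.

\medskip
\emph{Case 1: some $a\in S$ is accepted by no voter of $S$.} Whether $a$ is in $G$ does not affect the updates of the other voters. By induction, update them until $G\setminus\{a\}$ is a kernel on $S\setminus\{a\}$. Updating $a$ then gives a kernel on $S$.

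\medskip
\emph{Case 2: there are distinct $x,y\in S$ with $I_x\subseteq I_y$.} Every kernel on $S\setminus\{y\}$ meets $I_x$. It therefore contains a voter accepted by $y$, and is a kernel on $S$. So if $y\notin G$, we conclude by induction on $S\setminus\{y\}$, never updating $y$.

Suppose that $y\in G$. First update all voters who accept $y$, so that none of them is in $G$. Let $T$ be the set of voters of $S\setminus\{y\}$ who do not accept $y$. Now $G\subseteq T\cup\{y\}$, and the presence of $y$ does not affect the updates of the voters of $T$. By induction, we reach $G=K\cup\{y\}$, where $K$ is a kernel on $T$. If $y$ accepts no member of $K$, then $G$ is a kernel on $S$. Otherwise, updating $y$ removes her from $G$, and the previous paragraph applies.

\medskip
The applicable case can be found from the digraph in polynomial time. When $G=\emptyset$, each case makes a single recursive call, on one voter fewer and again with $G=\emptyset$. The sequence is then computed in polynomial time.
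\end{proof}

\end{document}
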